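# Limits of Nonlinear Causal Response Representations in Direct Effect Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Direct Effect Analysis finds the linear projection of an outcome in which an intervention has the largest signal-to-noise ratio (SNR). We determine how far nonlinear representations can improve on it when they must serve all intervention values. We work at the population level in the original additive rank-one model, with nondegenerate Gaussian noise and an arbitrary covariate effect of finite variance. For one component we find the exact optimum, and we give models in which it equals the linear one although two components recover almost all the Fisher information. For $q$ components, the worst case is governed by the ratio $\kappa$ of two eigenvalues of the linear method. If the outcome retains a fixed fraction of the information available with the covariates known, the fraction that can be guaranteed as SNR is $1/\kappa$ for $q=1$ and of order $\min\{1,q/\sqrt\kappa\}$ for $q\ge2$. Without that condition, for $\kappa\geq2$, the worst-case share of the outcome's Fisher information that is missed is of order $\min\{1,\kappa^2/q^2\}$. The bounds are free of logarithms and of the outcome dimension, and the converses cover all square-integrable representations.

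## 1 Introduction

A representation of a high-dimensional outcome is useful for causal analysis when interventions move it by a large amount relative to its noise. Direct Effect Analysis (DEA), introduced by Durand, Varando and Camps-Valls (2025), learns such representations through a generalised eigenvalue problem. Its direction $\mathbf w_D$ maximises the SNR among linear projections (their Proposition 4.1). The authors also identify this SNR with Fisher information (their Proposition 4.4), and they propose nonlinear representations as future work.

The identification with Fisher information treats the total noise as Gaussian. That noise contains a nonlinear function of the covariates, so in general it is not Gaussian. The outcome may then carry far more information than any linear projection shows as a shift in mean.

At one known intervention value, the score function recovers all of this information. A response representation, however, is fixed once and then used to compare many interventions. The score at one value may be useless at another. It is therefore unclear how much can be gained, and how many components are needed.

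We answer the first question exactly for one component, and the second up to constant factors in the worst case. Although the direct effect has rank one, a second component can raise the SNR by an arbitrarily large factor. No fixed number of components recovers a fixed share of the information in all models.

## 2 Preliminary

We use the structural model of Durand et al.,
$$Y:=\mathbf b\,\phi(X)+\psi(Z)+N_y\in\mathbb R^d,\qquad N_y\sim\mathcal N(0,\Sigma).$$
Throughout, $\mathbf b\ne0$, $\Sigma$ is positive definite, $N_y$ is independent of $Z$, and $\psi(Z)$ has a finite covariance $\Sigma_\psi$. As in their analysis, an intervention sets $\theta=\phi(x)$ while the law of $Z$ is held fixed:
$$Y^\theta=\mathbf b\theta+N,\qquad N=\psi(Z)+N_y. \tag{1}$$

Let $I$ be the Fisher information of $Y^\theta$ about $\theta$. It does not depend on $\theta$, and it lies between
$$\Gamma_{\rm lin}=\mathbf b^\top(\Sigma+\Sigma_\psi)^{-1}\mathbf b\qquad\text{and}\qquad I_Z=\mathbf b^\top\Sigma^{-1}\mathbf b .$$
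Here $\Gamma_{\rm lin}$ is the SNR of $\mathbf w_D$ for a unit intervention, and $I_Z$ is the information available when $\psi(Z)$ can be subtracted. The quotient $I_Z/\Gamma_{\rm lin}$ is the ratio $\lambda_F/\lambda_D$ of the population eigenvalues of the DEA losses $T_F$ and $T_D$.

Write $\mathcal M(\kappa)$ for the models (1), in any dimension, with $I_Z/\Gamma_{\rm lin}\le\kappa$. The symbols $c$, $C$ and $\asymp$ refer to positive constants that are universal unless a subscript shows otherwise.

### 2.1 Introductory example

Take $d=1$ and $\mathbf b=\Sigma=1$. Fix $\kappa>1$ and a large spacing $\Delta$. Let $\psi(Z)=\Delta K$, where $K$ is integer-valued and
$$P(K=k)=\frac{3(\kappa-1)}{\pi^2\Delta^2k^4}\qquad(k\ne0).$$
Then $I_Z=1$ and $\Gamma_{\rm lin}=1/\kappa$.

With $\omega=2\pi/\Delta$, the representation $(\cos\omega Y,\sin\omega Y)$ removes $\psi(Z)$. At intervention $\theta$, the linear combination $\sin\omega(Y-\theta)$ equals $\sin\omega N_y$. Its variance is $(1-e^{-2\omega^2})/2$, and a small change in the intervention moves its mean at rate $\omega e^{-\omega^2/2}$. Its SNR is thus $\omega^2/\sinh(\omega^2)$, which tends to $1$ as $\Delta\to\infty$.

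Either coordinate alone is blind at its turning points. Proposition 4.1 will show that no scalar function of $Y$ has SNR uniformly better than $1/\kappa$ in this model.

### 2.2 Related work

**Nonlinear detection:** The criterion we use is the Fisher information contained in a linear space of statistics (Kagan, 1976), also called linear Fisher information. Its maximisation by the score at a given parameter is classical and is used for weak-signal detection by Zschetzsche et al. (2026). Basu (2026) studies the ceiling on improvements over the matched filter. Wibisono and Wang (2026) learn outcome features that contrast treatment with control. Our question concerns a fixed number of features over a continuum of interventions.

**Invariance:** Pitman (1939) found the best equivariant location estimator. Our proof for one component uses a fixed ray of an invariant cone, an idea familiar from Choquet and Deny (1960) and Furstenberg (1965). Linear and exponential statistics also appear in Ferguson's (1962) classification of one-parameter exponential location families. We show that they contain a maximin representation in every model (1).

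**Fourier features:** Feuerverger and McDunnough (1981) showed that sufficiently many trigonometric moments give arbitrarily high efficiency. We obtain the worst-case order of the number needed in (1), and show that no other features improve that order. We use Maurey's sampling argument in the Fourier form of Barron (1993), a regularised score in the spirit of Jiang and Zhang (2009), and a trace argument standard in the theory of widths (Pinkus, 1985).

## 3 Learning Framework

### 3.1 Maximisation of a uniform SNR

A *representation with $q$ components* is a measurable map $h:\mathbb R^d\to\mathbb R^q$ with $\mathbb E\|h(Y^\theta)\|^2<\infty$ for all $\theta$. It may depend on the model, but not on $\theta$. Define
$$\gamma^2(h;\theta)=\sup_{\mathbf v\in\mathbb R^q}\frac{\big(\partial_\theta\,\mathbb E\,\mathbf v^\top h(Y^\theta)\big)^2}{\operatorname{Var}\big(\mathbf v^\top h(Y^\theta)\big)},\qquad \Gamma_q=\sup_h\ \inf_{\theta\in\mathbb R}\gamma^2(h;\theta),$$
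with $0/0=0$. For $h(y)=\mathbf w^\top y$, this is the SNR of Durand et al. divided by $\phi(x)^2$. Linear maps give at most $\Gamma_{\rm lin}$ for any $q$, and
$$\Gamma_{\rm lin}\le\Gamma_1\le\Gamma_2\le\dots\le I\le I_Z .$$
The Fisher information of $h(Y^\theta)$ itself would be a vacuous criterion, since any measurable injection $\mathbb R^d\to\mathbb R$ preserves it.

### 3.2 Effect coordinates

Put $t(y)=\mathbf b^\top\Sigma^{-1}y/I_Z$ and $a(y)=y-\mathbf b\,t(y)$. In these coordinates $Y^\theta$ becomes $(\theta+T,A)$, where $T=t(N)$ and $A=a(N)$.

A *Fourier pair* consists of the real and imaginary parts of $u(a)e^{i\omega t}$, for a bounded measurable complex function $u$. An intervention rotates each pair, so a representation made of such pairs has the same SNR at every $\theta$.

## 4 Theoretical guarantees

The proofs are in the supplementary material. All our examples have $d=1$. They extend to each $d$ by appending independent Gaussian coordinates, since averaging $h$ over those coordinates preserves means and does not increase variances.

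### 4.1 One component

Let $M_a(\lambda)=\mathbb E[e^{\lambda T}\mid A=a]$ and
$$\alpha(\lambda)=\mathbb E\left[\frac{M_A(\lambda)^2}{M_A(2\lambda)}\right].$$
A ratio with infinite denominator is read as zero.

**Proposition 4.1 (Optimal single component).** *In every model (1),*
$$\Gamma_1=\max\left\{\frac1{\mathbb E\operatorname{Var}(T\mid A)},\ \sup_{\lambda\ne0}\frac{\lambda^2\alpha(\lambda)}{1-\alpha(\lambda)}\right\}.$$
*The optimum is attained, either by $t-\mathbb E[T\mid A=a]$ or by $e^{\lambda t}M_a(\lambda)/M_a(2\lambda)$ for some $\lambda\ne0$.*

The search over all scalar representations thus reduces to one real parameter. In particular, $\mathbf w_D$ is optimal among them exactly when $\mathbb E[T\mid A]$ is affine and $\alpha(\lambda)\le\Gamma_{\rm lin}/(\Gamma_{\rm lin}+\lambda^2)$ for all $\lambda\neq0$. In Section 2.1, $\alpha$ vanishes away from zero, so $\Gamma_1=1/\kappa$.

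The exponential case does occur. Let $d=1$, and let $T$ have variance $v$, third central moment $\mu_3\ne0$, and a finite moment generating function near zero. The SNR of $e^{\lambda t}$ is $1/(v+\mu_3\lambda+O(\lambda^2))$, which exceeds $\Gamma_{\rm lin}=1/v$ for small $\lambda$ of the right sign.

### 4.2 Further components

The introductory example used a lattice. Some gain from a second component needs no such structure.

**Proposition 4.2 (Guaranteed SNR).** *Let $\kappa\ge2$ and $0<\eta<1$. Taking infima over the models in $\mathcal M(\kappa)$ with $I\ge\eta I_Z$,*
$$\inf\frac{\Gamma_1}{I_Z}=\frac1\kappa,\qquad\inf\frac{\Gamma_q}{I_Z}\asymp_\eta\min\Big\{1,\frac q{\sqrt\kappa}\Big\}\quad(q\ge2).$$
*For $q\ge2$, Fourier pairs achieve this order. Moreover, there is one model in the class in which, for every $q$, every representation with $q$ components satisfies*
$$\inf_{0\le\theta\le\sqrt{\kappa/I_Z}}\frac{\gamma^2(h;\theta)}{I_Z}\le\begin{cases}C_\eta/\kappa,&q=1,\\ C_\eta\, q/\sqrt\kappa,&q\ge2.\end{cases}$$

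When $I\ge\eta I_Z$, two components therefore reach the geometric mean $\sqrt{\Gamma_{\rm lin}I_Z}$, up to a factor depending on $\eta$. The last assertion shows that the jump from $1/\kappa$ to $1/\sqrt\kappa$ already occurs for bounded interventions.

### 4.3 Approaching the Fisher information

**Proposition 4.3 (Information missed).** *For all $\kappa\ge2$ and $q\ge1$,*
$$\sup_{\mathcal M(\kappa)}\frac{I-\Gamma_q}{I_Z}\asymp\min\Big\{1,\frac\kappa{q^2}\Big\},\qquad \sup_{\mathcal M(\kappa)}\frac{I-\Gamma_q}{I}\asymp\min\Big\{1,\frac{\kappa^2}{q^2}\Big\}.$$
*Fourier pairs achieve the upper bounds. The lower bounds remain valid if only the interventions $0\le\theta\le Cq/\sqrt{I_Z}$ are considered.*

For $\varepsilon$ below a universal constant, reaching SNR $(1-\varepsilon)I$ thus takes order $\kappa/\sqrt\varepsilon$ components in the worst case. The lower bound applies to kernel features, neural networks and any other choice of $h$, even when the model is known exactly.

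## 5 Conclusion

The SNR of $\mathbf w_D$ is the best worst-case guarantee available to any scalar representation. Further nonlinear components improve it at rates set by $\lambda_F/\lambda_D$, whatever the outcome dimension. These are population results. We have not studied the sample size needed to learn the features, or the exact value of $\Gamma_q$ in a given model when $q\ge2$.

# Supplementary Material

## A Proofs

### A.1 Auxiliary lemmas

Rescaling $\mathbf b$ and $\theta$, we assume $I_Z=1$. Then $T=U+G$, where $U=t(\psi(Z))$ and $G=t(N_y)\sim\mathcal N(0,1)$. The jointly Gaussian variables $G$ and $a(N_y)$ are uncorrelated, so $G$ is independent of $(U,A)$.

The linear maps with $\mathbf w^\top\mathbf b=1$ are the maps $t-\boldsymbol\beta^\top a$. In $\mathcal M(\kappa)$ this gives $\mathbb E\operatorname{Var}(T\mid A)\le1/\Gamma_{\rm lin}\le\kappa$. Replacing $t$ by $t-\mathbb E[U\mid A=a]$ commutes with interventions and preserves $I$, $\Gamma_q$ and the class of Fourier pairs. For models in $\mathcal M(\kappa)$ we may therefore assume
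$$\mathbb ET^2=1+\mathbb EU^2\le\kappa.\tag{2}$$

Let $\nu_a$ be the conditional law of $U$, let $\varphi$ be the standard normal density, and put $f_a=\nu_a*\varphi$. The score $s(t,a)=-f_a'(t)/f_a(t)$ satisfies $s(T,A)=\mathbb E[G\mid T,A]$. Unmarked norms and inner products are those of $L^2(\operatorname{Law}(T,A))$. Thus $I=\|s\|^2$, and by Jensen's inequality and (2),
$$\|s\,\mathbf 1_{\{|t|>L\}}\|^2\le\mathbb E[G^2T^2]/L^2\le3\kappa/L^2.\tag{3}$$

Write $S_\theta g(t,a)=g(t+\theta,a)$. All the laws of $(\theta+T,A)$ are equivalent to $dt\otimes\operatorname{Law}(A)$, so $S_\theta$ respects equality almost everywhere. Let $m_g(\theta)$ and $\operatorname{sd}_g(\theta)$ be the mean and standard deviation of $g(\theta+T,A)$.

**Lemma A.1 (Projection formula).** *For a scalar representation $g$, the function $m_g$ is smooth, $m_g'(\theta)=\langle S_\theta g,s\rangle$, and $|m_g''|\le\sqrt2\operatorname{sd}_g$. If $\mathcal H=\operatorname{span}(1,h_1,\dots,h_q)$, then*
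$$\gamma^2(h;\theta)=\max_{g\in S_\theta\mathcal H}\big(2\langle g,s\rangle-\|g\|^2\big)=I-\operatorname{dist}(s,S_\theta\mathcal H)^2.\tag{4}$$

*Proof.* We have $m_g(\theta+u)=\mathbb E[g(\theta+T,A)e^{uG-u^2/2}]$, and the exponential is smooth in $u$ as an element of $L^2$. Its first two derivatives at zero are $G$ and $G^2-1$. The latter has mean zero and variance two. This proves the first assertions. Since $s$ has mean zero, $\gamma^2(h;\theta)$ is the squared norm of its projection on $S_\theta\mathcal H$, which gives (4). ∎

For Fourier pairs, $S_\theta\mathcal H=\mathcal H$, so it suffices to approximate $s$ once.

Let $\rho(t)=e^{-t}/(1+e^{-t})^2$ be the logistic density. It satisfies $\rho(t)\ge e^{-|t|}/4$, $|\rho'|\le\rho$ and $|\rho^{(n)}|\le C_n\rho$. Put $F_a=\nu_a*\rho$. By (2),
$$\mathbb E\int(1+t^2)F_A(t)\,dt\le5\kappa.\tag{5}$$

**Lemma A.2 (Regularised score).** *For integers $j\ge1$ and $n\ge0$, the function $s_j=-f_a'/(f_a+8^{-j}F_a)$ satisfies*
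$$|\partial_t^ns_j|\le C_nj^{n+1},\qquad(s_j-s)^2f_a\le Cj^28^{-j}F_a .$$

*Proof.* For a polynomial $P$ of degree $n$,
$$|P(x)|\varphi(x)\le C_Pj^n\big(\varphi(x)+8^{-j}\rho(x)\big).\tag{6}$$
This is clear for $|x|\le j$. For $|x|>j$ it follows from $|P(x)|\varphi(x)\le C_P8^{-|x|}\rho(x)$.

Put $Q=f_a+8^{-j}F_a$. Convolving (6) with $\nu_a$ gives $|f_a^{(n)}|\le C_nj^nQ$, and hence $|Q^{(n)}|\le C_nj^nQ$. The quotient rule proves the first bound.

By Cauchy–Schwarz and (6), $s^2f_a\le\int(t-u)^2\varphi(t-u)\,d\nu_a(u)\le Cj^2Q$. The second bound follows from $s-s_j=s\,8^{-j}F_a/Q$ and $8^{-j}F_a\le Q$. ∎

### A.2 Optimal single component

*Proof of Proposition 4.1.* For $\gamma>0$, let $\mathcal K_\gamma$ be the set of scalar representations $g$ with
$$m_g(0)=0,\qquad m_g'(0)=1,\qquad\gamma\operatorname{sd}_g(\theta)\le m_g'(\theta)\quad\text{for all }\theta.$$
This set is convex. It is nonempty when $\gamma^2<\Gamma_1$: if $h$ has positive SNR everywhere, then $m_h'$ has constant sign, and we can normalise $h$ as $(h-m_h(0))/m_h'(0)$.

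**Step 1: compactness.** A member $g$ of $\mathcal K_\gamma$ is nonconstant, so $m_g'>0$ everywhere. Lemma A.1 gives $|(\log m_g')'|\le\sqrt2/\gamma$. Hence, for each $\theta$, the norm $\|S_\theta g\|$ is bounded uniformly over $\mathcal K_\gamma$.

Suppose that $g_n\in\mathcal K_\gamma$ converges weakly to $g$. Fix $\theta$ and put $r(t,a)=f_a(t)/f_a(t+\theta)$. If $u$ and $ur$ are bounded, then
$$\langle S_\theta g_n,u\rangle=\langle g_n,S_{-\theta}(ur)\rangle\longrightarrow\mathbb E[(u\,S_\theta g)(T,A)].$$
So every weak limit point of the bounded sequence $S_\theta g_n$ equals $S_\theta g$. Therefore $S_\theta g\in L^2$ and $S_\theta g_n\to S_\theta g$ weakly.

It follows that $m_{g_n}(\theta)$ and $m_{g_n}'(\theta)$ converge to $m_g(\theta)$ and $m_g'(\theta)$, and that $\operatorname{sd}_g(\theta)\le\liminf\operatorname{sd}_{g_n}(\theta)$. Thus $g\in\mathcal K_\gamma$. The weak topology is metrisable on bounded subsets of our separable Hilbert space, so $\mathcal K_\gamma$ is weakly compact. These sets are nested, and consequently
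$$\mathcal K=\bigcap_{\gamma^2<\Gamma_1}\mathcal K_\gamma$$
is nonempty, convex and weakly compact. Its members are optimal.

**Step 2: a fixed point.** The maps
$$\Phi_\theta g=\frac{S_\theta g-m_g(\theta)}{m_g'(\theta)}$$
send $\mathcal K$ to itself, are weakly continuous by Step 1, and satisfy $\Phi_{\theta+\theta'}=\Phi_\theta\Phi_{\theta'}$.

By the Schauder–Tychonoff theorem, a continuous self-map of a nonempty compact convex subset of a Hausdorff locally convex space has a fixed point. The fixed-point sets of $\Phi_{2^{-n}}$ are thus nonempty, compact and decreasing in $n$. Take $g$ in their intersection. For every dyadic rational $\theta$,
$$S_\theta g=m_g'(\theta)\,g+m_g(\theta).$$
This implies $m_g'(\theta+u)=m_g'(\theta)m_g'(u)$. By continuity, $m_g'(\theta)=e^{\lambda\theta}$ for some real $\lambda$.

If $\lambda=0$, then $g-t$ is invariant under dyadic shifts. If $\lambda\ne0$, the same holds for $e^{-\lambda t}(g+1/\lambda)$. A measurable function on $\mathbb R$ that is almost everywhere invariant under a dense set of shifts is almost everywhere constant. Up to an additive constant, therefore, $g=t-u(a)$ or $g=e^{\lambda t}u(a)$.

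**Step 3: choice of $u$.** In the first case the SNR is $1/\operatorname{Var}(T-u(A))$, which is maximised by the conditional mean.

In the second case the SNR is $\lambda^2x/(1-x)$ at every $\theta$, where
$$x=\frac{(\mathbb E[u(A)M_A(\lambda)])^2}{\mathbb E[u(A)^2M_A(2\lambda)]}.$$
Square integrability forces $u=0$ where $M_a(2\lambda)=\infty$. Cauchy–Schwarz gives $x\le\alpha(\lambda)$. Whenever $\alpha(\lambda)>0$, equality holds for $u=M_a(\lambda)/M_a(2\lambda)$, and this choice has $\|g\|^2=\alpha(\lambda)<1$. ∎

### A.3 Guarantees for Fourier pairs

Fix a smooth even function $\chi$, nonincreasing in $|t|$, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$.

**Lemma A.3 (Few pairs).** *For a model in $\mathcal M(\kappa)$ with $I\ge\eta$, and any $n\ge1$, some $n$ Fourier pairs have SNR at least $c_\eta\min\{1,n/\sqrt\kappa\}$.*

*Proof.* By Lemma A.2 and (3), we can choose $j$ depending only on $\eta$, and $L=C_\eta\sqrt\kappa\ge1$, so that $k=\chi(t/L)s_j$ satisfies $\|k-s\|^2\le\eta/2$. Then
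$$2\langle k,s\rangle-\|k\|^2\ge\eta/2.$$
Define
$$\hat k(\omega,a)=\int k(t,a)e^{-i\omega t}dt,\qquad\beta(\omega)=\big(\mathbb E|\hat k(\omega,A)|^2\big)^{1/2},\qquad B=\frac1{2\pi}\int\beta(\omega)\,d\omega.$$
Cauchy–Schwarz with weight $1+\omega^2$, Plancherel's theorem and Lemma A.2 give
$$B^2\le\tfrac12\,\mathbb E\int\big(k^2+(\partial_tk)^2\big)(t,A)\,dt\le C_\eta\sqrt\kappa .$$

Draw $\omega$ with density $\beta/(2\pi B)$ and put $g_\omega=B\operatorname{Re}\big(\hat k(\omega,a)e^{i\omega t}\big)/\beta(\omega)$. Then $\|g_\omega\|\le B$, and by Fourier inversion the mean of $g_\omega$ is $k$. Let $\bar g$ be the average of $n$ independent draws. For $0\le\tau\le1$,
$$\mathbb E_\omega\big[2\langle\tau\bar g,s\rangle-\|\tau\bar g\|^2\big]\ge2\tau\langle k,s\rangle-\tau^2\|k\|^2-\frac{\tau^2B^2}n\ge\frac{\tau\eta}2-\frac{\tau^2B^2}n.$$
For $\tau=\min\{1,\eta n/(4B^2)\}$, this is at least $\tau\eta/4$. Some draw does at least as well as the mean, and $\bar g$ lies in the span of $n$ Fourier pairs. Apply (4). ∎

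**Lemma A.4 (Many pairs).** *For a model in $\mathcal M(\kappa)$ and any $q\ge1$, some collection of at most $q/2$ Fourier pairs has SNR at least $I-C\kappa/q^2$.*

*Proof.* Let $L=2^J$ with $J\ge1$. We approximate $s$ within $C\sqrt\kappa/L$ using at most $CL$ pairs. By (4), this proves the lemma for $q$ above a universal constant. For smaller $q$ it is trivial, since $I\le1\le\kappa$.

**Step 1: localisation.** Put $L_j=2^{-j}L$ for $1\le j\le J$, and define
$$\chi_j(t)=\chi(t/L_j)-\chi(2t/L_j)\quad(j<J),\qquad\chi_J=\chi,\qquad k_j=\chi_js_j .$$
The $\chi_j$ are nonnegative, and their sum is $\chi(2t/L)$. On the support of $\chi_j$ we have $2^{-j}\le2(1+|t|)/L$, so $j^28^{-j}\le C(1+t^2)/L^2$. By convexity,
$$\Big(s-\sum_jk_j\Big)^2\le\sum_j\chi_j(s-s_j)^2+s^2\mathbf 1_{\{|t|>L/2\}}.$$
Lemma A.2, (3) and (5) now give
$$\Big\|s-\sum_jk_j\Big\|\le C\sqrt\kappa/L.\tag{7}$$
Each $k_j$ is supported in $|t|\le2L_j$. Since $L_j\ge1$, it satisfies $|k_j|\le Cj$ and $|\partial_t^{16}k_j|\le Cj^{17}$.

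**Step 2: periodisation.** Put $\Lambda_j=8L2^{-j/4}\ge8L_j$. For $P$ uniform on $[\Lambda_j,2\Lambda_j]$, let
$$k_j^P(t,a)=\sum_{n\in\mathbb Z}k_j(t-nP,a).$$
The summands have disjoint supports. The function $k_j^P$ can differ from $k_j$ at $t$ only if $|t-nP|\le2L_j$ for some $n\ne0$. Such an $n$ has the sign of $t$, and
$$|t|\ge\Lambda_j/2,\qquad|t|/(4\Lambda_j)\le|n|\le2|t|/\Lambda_j .$$
For each $n$, the offending periods form an interval of length at most $4L_j/|n|$. The sum of $1/|n|$ over the permitted range is at most $8$. For fixed $t$, the probability of a difference is therefore at most $32L_j/\Lambda_j$.

By Fubini's theorem and Chebyshev's inequality, some period $P_j$ satisfies
$$\|k_j^{P_j}-k_j\|^2\le Cj^2\,\frac{L_j}{\Lambda_j}\,\frac\kappa{\Lambda_j^2}\le Cj^22^{-j/4}\frac\kappa{L^2}.\tag{8}$$

**Step 3: removal of high frequencies.** Let $\zeta$ be a real even Schwartz function whose Fourier transform equals $1$ near zero and vanishes outside $[-1,1]$. Put $\Omega_j=2^{j/8}$, and let $g_j$ be the convolution in $t$ of $k_j^{P_j}$ with $\Omega_j\zeta(\Omega_j\,\cdot)$. The kernel has integral one and all its higher moments vanish. Taylor's theorem gives
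$$|g_j-k_j^{P_j}|\le Cj^{17}\Omega_j^{-16}=Cj^{17}4^{-j}.$$

If $j<J$, then $k_j^{P_j}$ vanishes on $[-L_j/2,L_j/2]$. For $|t|\le L_j/4$, the decay of $\zeta$ then gives the better bound $Cj(\Omega_jL_j)^{-16}\le Cj4^{-j}/L_j$. Recalling that $L_J=1$, we obtain for all $j$ and $t$
$$|g_j-k_j^{P_j}|\le Cj^{17}4^{-j}\,\frac{1+|t|}{L_j}.$$
By (2),
$$\|g_j-k_j^{P_j}\|\le Cj^{17}2^{-j}\sqrt\kappa/L.\tag{9}$$

Summing the norms in (7)–(9) gives $\|s-\sum_jg_j\|\le C\sqrt\kappa/L$. Each $g_j$ is a real trigonometric polynomial in $t$, with period $P_j$, frequencies at most $\Omega_j$, and coefficients that are bounded measurable functions of $a$. The total number of Fourier pairs is at most
$$\sum_{j=1}^J(1+P_j\Omega_j)\le J+16L\sum_{j\ge1}2^{-j/8}\le CL.\qquad∎$$

### A.4 Models that defeat every representation

We replace the lattice of Section 2.1 by points whose spacing grows slowly. They remain well separated, which keeps the Fisher information high, but they have no dominant frequency.

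**Lemma A.5 (Hard models).** *For each $\xi\in(0,1)$ there are $R_\xi$ and $C_\xi$ with the following property. If $R\ge R_\xi$, $1\le\sigma^2\le R$ and $R^{-3}\le p\le1$, there is a model with $d=1$ and $\mathbf b=\Sigma=1$ such that:*

1. $\operatorname{Var}T\le\sigma^2+7pR^2$.
2. $(1-p)\sigma^{-2}+(1-\xi)p\le I\le(1-p)\sigma^{-2}+p$.
3. *For every $q$, every representation with $q$ components has $\inf_{0\le\theta\le R}\gamma^2(h;\theta)\le(1-p)\sigma^{-2}+C_\xi\,pq/R$.*
4. *If $p=1$, every scalar representation has $\inf_{0\le\theta\le R}\gamma^2(h;\theta)\le C_\xi/R^2$.*

*Proof.* Choose $\Delta\ge2$, and then $\epsilon\in(0,1)$, depending only on $\xi$, so that
$$(1-\epsilon)\big(1-4\,\mathbb E[G^2;|G|\ge\Delta/2]\big)-\epsilon\Delta^2\ge1-\xi/2.\tag{10}$$
Put $n_0=\lfloor R/\Delta\rfloor$ and
$$u_n=R+\Delta\Big(n+\frac{n^2}{2n_0}\Big),\qquad1\le n\le n_0.$$
These points lie in $[R,5R/2]$ and are more than $\Delta$ apart. Let $U$ be the following mixture, which is realised by taking $Z$ uniform and $\psi$ a quantile function.

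| Component | Law | Weight |
|---|---|---|
| $\mu_0$ | $\mathcal N(0,\sigma^2-1)$ | $1-p$ |
| $\mu_1$ | uniform on $\{u_n\}$ | $p(1-\epsilon)$ |
| $\mu_2$ | density $\rho(u/R)/R$ | $p\epsilon$ |

Write $f_i=\mu_i*\varphi$, and $\mathbb E_i$ for expectation under component $i$. For $R\ge1$,
$$|f_2'|\le f_2/R,\qquad f_2\le1/R,\qquad f_2\ge c/R\ \text{ on }[-5R,5R].\tag{11}$$
The second moments of $\mu_1$ and $\mu_2$ are at most $7R^2$, which proves assertion 1.

**Assertion 2.** The upper bound is convexity of Fisher information. For the lower bound, $I\ge\mathbb E[2k(T)G-k(T)^2]$ for every bounded $k$. Take $k=k_0+k_1$, where
$$k_0(t)=\sigma^{-2}t\,\mathbf 1_{\{|t|\le\sigma R^{1/4}\}},\qquad k_1(t)=\sum_n(t-u_n)\mathbf 1_{\{|t-u_n|<\Delta/2\}}.$$
For large $R$ the two supports lie on opposite sides of $R/2$, so their contributions add.

Write $\mathcal J_i(k)=\mathbb E_i[2k(T)G-k(T)^2]$. As $R\to\infty$, uniformly in $1\le\sigma^2\le R$:

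- $\mathcal J_0(k_0)=\sigma^{-2}\mathbb E[G^2;|G|\le R^{1/4}]=\sigma^{-2}-o(R^{-3})$.
- $\mathcal J_0(k_1)$ and $\mathcal J_1(k_0)$ are $o(R^{-3})$, by Gaussian tail bounds.
- $\mathcal J_1(k_1)=1-\mathbb E_1(G-k_1(T))^2\ge1-4\,\mathbb E[G^2;|G|\ge\Delta/2]$. Indeed, $k_1(T)=G$ when $|G|<\Delta/2$, and $|k_1|\le\Delta/2$ always.
- $\mathcal J_2(k_0)=o(1)$, since $\mathbb E_2k_0(T)^2\le R^{-1/4}$ by (11).
- $\mathcal J_2(k_1)\ge-\Delta-\Delta^2/4\ge-\Delta^2$.

Sum these with the mixture weights. By (10) and $p\ge R^{-3}$, the lower bound holds for large $R$.

**Assertion 3.** We use van der Corput's estimate (Graham and Kolesnik, 1991, Theorem 2.2): if a real function $H$ has constant second derivative $\delta\ne0$, then
$$\Big|\sum_{n=1}^{n_0}e^{2\pi iH(n)}\Big|\le C\big(n_0|\delta|^{1/2}+|\delta|^{-1/2}\big).$$
With $\delta=\omega\Delta/(2\pi n_0)$, it gives for all $\omega\ne0$
$$|\widehat{f_1'}(\omega)|^2\le\frac C{n_0}\,\omega^2e^{-\omega^2}\Big(|\omega|\Delta+\frac1{|\omega|\Delta}\Big)\le\frac{C_\xi}R.\tag{12}$$

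Let $W=[0,5R]$ and $\mathcal H=\operatorname{span}(1,h_1,\dots,h_q)$. By (11), the functions $g\mathbf 1_W$ with $g\in\mathcal H$ form a subspace of $L^2(dt)$. Choose an orthonormal basis $(e_l)$ of it, with at most $q+1$ elements, and put
$$V(\theta)=\sum_l\Big(\int e_l(t)f_1'(t-\theta)\,dt\Big)^2.$$
Plancherel's theorem and (12) give $\int_{\mathbb R}V\le C_\xi q/R$. Fix $\theta\in[0,R]$ with $V(\theta)\le C_\xi q/R^2$.

For $g\in\mathcal H$, put $x^2=\int_Wg^2\,dt$ with $x\ge0$. We claim that
$$\mathcal J_0(S_\theta g)\le\sigma^{-2},\qquad\mathcal J_1(S_\theta g)\le2x\sqrt{V(\theta)}+\frac3{R^2},\qquad\mathcal J_2(S_\theta g)\le\frac2{R^2}-\frac{c\,x^2}R.$$

- The first bound holds because $f_0$ has Fisher information $\sigma^{-2}$.
- For the second, the event $\theta+T\in W$ contributes at most $-2\int_Wg(t)f_1'(t-\theta)\,dt\le2x\sqrt{V(\theta)}$. On its complement $|G|\ge R$, and we use $2gG-g^2\le G^2\le G^4/R^2$.
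- For the third, the score of $f_2$ is bounded by $1/R$. Hence $\mathcal J_2(S_\theta g)\le2/R^2-\frac12\mathbb E_2\,g(\theta+T)^2$, and the last bound in (11) applies.

By (4),
$$\gamma^2(h;\theta)\le\frac{1-p}{\sigma^2}+p\Big(\frac3{R^2}+\sup_{x\ge0}\Big\{2x\sqrt{V(\theta)}-\frac{c\,\epsilon x^2}R\Big\}\Big)\le\frac{1-p}{\sigma^2}+\frac{C_\xi\,pq}R .$$

**Assertion 4.** We have $\varphi\le\mathbf 1_{[-1,1]}*\varphi$. The function $\mu_1*\mathbf 1_{[-1,1]}$ is at most $1/n_0$ and is supported in $[0,3R]$, so it is at most $C_\xi$ times the density of $\mu_2$. Hence $f_1\le C_\xi f_2$.

For $p=1$, the density $f$ of $T$ therefore satisfies $f\asymp_\xi f_2$. By (11), $f(\cdot-\theta)\asymp_\xi f$ for $0\le\theta\le R$. For scalar $h$ and these $\theta$, it follows that
$$\operatorname{sd}_h(\theta)\ge c_\xi\operatorname{sd}_h(0),\qquad|m_h(R)-m_h(0)|\le C_\xi\operatorname{sd}_h(0).$$
If the SNR is at least $\gamma^2>0$ throughout $[0,R]$, then $m_h'$ has constant sign there. So $|m_h(R)-m_h(0)|\ge c_\xi\gamma R\operatorname{sd}_h(0)$, and $\gamma\le C_\xi/R$. ∎

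### A.5 Worst-case rates

*Proof of Proposition 4.2.* Every model in the class has $\Gamma_1\ge\Gamma_{\rm lin}\ge1/\kappa$. The model of Section 2.1 has $\Gamma_1=1/\kappa$ by Proposition 4.1, and it has $I\ge\Gamma_2\ge\eta$ for large $\Delta$. This settles the infimum for $q=1$.

For $q\ge2$, the guarantee is Lemma A.3 with $n=\lfloor q/2\rfloor$. For the converse and the last assertion, apply Lemma A.5 with $\xi=1-\eta$, $p=\sigma=1$ and $R=\sqrt{(\kappa-1)/7}$. If this $R$ is below $R_\xi$, then $\kappa$ is bounded in terms of $\eta$, and the bounds hold in any model of the class because $\gamma^2\le1$. ∎

*Proof of Proposition 4.3.* The upper bounds follow from Lemma A.4 and $1/\kappa\le I\le1$.

For the lower bounds, use Lemma A.5 with $\xi=1/4$ and $R=q\max\{R_\xi,2C_\xi,7\}$. By assertions 2 and 3, every representation with $q$ components satisfies
$$I-\inf_{0\le\theta\le R}\gamma^2(h;\theta)\ge p/4 .$$

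For the first lower bound, take $\sigma=1$ and $p=\min\{1,\kappa/(14R^2)\}\ge R^{-3}$. By assertion 1, $\operatorname{Var}T\le1+\kappa/2\le\kappa$, so the model lies in $\mathcal M(\kappa)$. Also $p\ge c\min\{1,\kappa/q^2\}$.

For the second, put $\kappa'=\min\{\kappa,R\}$, $\sigma^2=\kappa'/2$ and $p=\kappa'/(14R^2)$. These values are permitted in Lemma A.5. They give $\operatorname{Var}T\le\kappa'\le\kappa$ and $I\le3/\kappa'$. The share of $I$ that is missed is therefore at least
$$\frac{p\kappa'}{12}\ge c\min\Big\{1,\frac{\kappa^2}{q^2}\Big\}.\qquad∎$$
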